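\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\agents}{\mathcal{A}}
\newcommand{\tasks}{\mathcal{T}}
\newcommand{\subagents}{\bar{\agents}}
\newcommand{\subtasks}{\bar{\tasks}}
\newcommand{\subedges}{\bar{\mathcal{E}}}
\newcommand{\vass}{\mathcal{P}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\bott}{\operatorname{b}}

\title{\LARGE \bf A Direct Proof of Collision Avoidance for\\ Robust Lexicographic Task Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wood, Khoo, Michael, Manzie, and Shames showed that the robustness margins of a sequential bottleneck assignment yield local position bounds under which no assigned agent is involved in a collision. We prove their theorem with one chain of inequalities that starts from the definition of the margin. The proof needs no auxiliary results, covers assigned and unassigned agents together, and does not use the optimality of the assignment. As a consequence, it also bounds the separation of agents for arbitrary assignments and arbitrary positions. A small case study shows that the bound is tight.
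\end{abstract}

\section{Introduction}
When interchangeable agents are sent to a set of destinations, a good allocation can by itself keep them apart. Which guarantee is obtained depends on the objective. The Linear Sum Assignment Problem (LSAP) minimises the total cost, the Bottleneck Assignment Problem (BAP) minimises the largest cost, and the Lexicographic BAP (LexBAP) goes on to minimise the second largest cost, the third largest, and so forth, see~\cite{Burkard2012,Burkard1991}.

In~\cite{Shames2011} an LSAP is used to obtain straight paths that do not cross, and in~\cite{Turpin2014} an LSAP with squared distances gives safe trajectories for well-separated agents of finite size. In~\cite{MacAlpine2015} it is shown that point agents moving on straight lines at a common speed do not collide under a LexBAP solution. In~\cite{Wood2020} the straight lines are replaced by time-varying safe sets, whose size is determined by the robustness of the assignment. The main result there, \cite[Theorem~1]{Wood2020}, states that these sets rule out all collisions that involve an assigned agent. It is applied in~\cite{Wood2021}, which refers to~\cite{Wood2020} for the proof, and the underlying assignment problem is analysed further in~\cite{Khoo2020}.

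The only proof of that theorem known to us is the original one. It first derives two inequalities between assignment weights from optimality, one for a pair of assigned agents and one for an assigned and an unassigned agent \cite[Propositions~2 and~3]{Wood2020}. A geometric criterion \cite[Lemma~1]{Wood2020} is then combined with the first inequality in a case analysis \cite[Proposition~4]{Wood2020}, and separately with the second.

Our contribution is a proof that needs none of these four results. Its tools are not new. Exchanging the destinations of two agents is the standard argument in this area, see~\cite{Turpin2014,MacAlpine2015}, and it is also used in~\cite{Wood2020}, as are the triangle inequality through the current positions and the monotonicity of the position bounds. What changes is the treatment of the pairings that the exchange leaves in place. In~\cite{Wood2020} optimality is invoked to show that the largest weight after the exchange occurs on a newly created pairing, and the candidates are then examined in turn. We observe that there is no need to know where the largest weight occurs, because the position bounds give one estimate for old and new pairings alike.

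Sections~\ref{sec:problem} and~\ref{sec:assignment} recall the setting of~\cite{Wood2020}. The theorem and its proof are in Section~\ref{sec:avoidance}, an example follows in Section~\ref{sec:case}, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}
Let $\agents$ be a set of $m>1$ agents and $\tasks$ a set of $n$ tasks, with $1\leq n\leq m$. Agent $i$ has position $p_i(t)\in\R^{n_p}$ at time $t\in[0,T]$, and task $j$ consists of visiting $g_j\in\R^{n_p}$.

\begin{assum}\label{ass:dist}
The weight of the edge $(i,j)\in\agents\times\tasks$ is $w_{i,j}:=\dist(p_i(0),g_j)$, where the distance function, $\dist:\R^{n_p}\times\R^{n_p}\to[0,\infty)$, is symmetric and satisfies the triangle inequality.
\end{assum}

Symmetry is implicit in~\cite{Wood2020}. We show in Section~\ref{sec:case} that the theorem fails without it.

\begin{defn}[Safety distance]\label{def:safety}
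Each pair of distinct agents has a given \emph{safety distance}, $s_{i,i'}=s_{i',i}\geq0$. The pair is free of collision at time $t$ if $\dist(p_i(t),p_{i'}(t))>s_{i,i'}$.
\end{defn}

The aim is to deduce this inequality, for all pairs that include an assigned agent, from constraints that each involve the position of only one agent.

\section{Task Assignment}\label{sec:assignment}
The procedure of~\cite{Wood2020} selects edges $e_k=(i_k,j_k)$ for the \emph{orders} $k=1,\dots,n$ in turn. The agents and tasks still available at order $k$ are
\begin{align*}
 \subagents_k:=\agents\setminus\{i_1,\dots,i_{k-1}\}\,,\quad
 \subtasks_k:=\tasks\setminus\{j_1,\dots,j_{k-1}\}\,.
\end{align*}
We write assignments as sets of edges. A subset of $\subedges_k:=\subagents_k\times\subtasks_k$ is \emph{admissible} if it uses every task in $\subtasks_k$ exactly once and every agent at most once. Let $\vass_k$ be the collection of these subsets, and let $\bott(\Pi):=\max_{(i,j)\in\Pi}w_{i,j}$. The bottleneck weight at order $k$, and its value when an edge $e$ is forbidden, are
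\begin{align*}
 B_k:=\min_{\Pi\in\vass_k}\bott(\Pi)\,,\qquad
 B_k(e):=\min_{\Pi\in\vass_k,\;e\notin\Pi}\bott(\Pi)\,,
\end{align*}
with $\min\emptyset=\infty$.

\begin{defn}[Sequential bottleneck assignment]\label{def:seq}
The \emph{$k$-th order bottleneck edge}, $e_k$, is chosen to maximise $B_k(e)$ among the edges $e\in\subedges_k$ of weight $B_k$. Its \emph{robustness margin} is
\begin{align}\label{eq:margin}
 \mu_k:=B_k(e_k)-w_{i_k,j_k}\,.
\end{align}
An assignment, $\Pi^*\in\vass_1$, is \emph{sequential bottleneck optimising} if $\Pi^*\cap\subedges_k$ is a minimiser of $\bott$ over $\vass_k$ for every $k$.
\end{defn}

In words, \eqref{eq:margin} says that every assignment in $\vass_k$ that omits $e_k$ has an edge of weight at least $w_{i_k,j_k}+\mu_k$. We call $i_1,\dots,i_n$ the \emph{assigned} agents. For positive margins this agrees with $\Pi^*$, since $\Pi^*\cap\subedges_k$ has largest weight $w_{i_k,j_k}$ and therefore contains $e_k$.

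\section{Collision Avoidance}\label{sec:avoidance}
We list the remaining hypotheses of~\cite{Wood2020} in Section~\ref{sec:constraints} and prove the theorem in Section~\ref{sec:proof}.

\subsection{Local Position Constraints}\label{sec:constraints}
\begin{assum}\label{ass:seq}
The tasks are allocated by a sequential bottleneck optimising assignment, with edges $(i_k,j_k)$ and margins $\mu_k$ as in Definition~\ref{def:seq}.
\end{assum}

\begin{assum}\label{ass:margin}
There is a number $s$ with $s_{i,i'}\leq s<\mu:=\min_k\mu_k$ for all distinct $i,i'\in\agents$.
\end{assum}

Because $m>1$, the edge $e_1$ can be avoided, so $\mu_1$ and $\mu$ are finite. Given a shared timing parameter, $a(t)\geq\frac12(\mu-s)$, define
\begin{subequations}\label{eq:radii}
\begin{align}
 A_k&:=\min_{l\leq k}\,(w_{i_l,j_l}+\mu_l)-\tfrac12(\mu+s)\,,\label{eq:A}\\
 a_k(t)&:=\min\{a(t),A_k\}\,,\\
 b_k(t)&:=A_k-a_k(t)+\tfrac12(\mu-s)\,.\label{eq:b}
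\end{align}
\end{subequations}

\begin{assum}\label{ass:source}
For all $t\in[0,T]$, every assigned agent satisfies $\dist(p_{i_k}(0),p_{i_k}(t))<a_k(t)$, and every unassigned agent, $i$, satisfies $\dist(p_i(0),p_i(t))<a_n(t)$.
\end{assum}

\begin{assum}\label{ass:target}
For all $t\in[0,T]$, every assigned agent satisfies $\dist(p_{i_k}(t),g_{j_k})<b_k(t)$.
\end{assum}

\subsection{Guaranteed Collision Avoidance}\label{sec:proof}
The following is \cite[Theorem~1]{Wood2020}.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:dist}--\ref{ass:target}, any two distinct agents, of which at least one is assigned, are more than $s$ apart at all times $t\in[0,T]$. In particular, they do not collide.
\end{thm}

\begin{proof}
Let $k$ be the lowest order of an assigned agent in the pair, so that the pair consists of $i_k$ and another agent $i'\in\subagents_k$. Let $\delta$ be their distance at time $t$.

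Since $A_l$ is non-increasing in $l$, so are $a_l(t)$ and $b_l(t)=\max\{A_l-a(t),0\}+\frac12(\mu-s)$. Hence every agent in $\subagents_k$ is less than $a_k(t)$ from its initial position and, if assigned, less than $b_k(t)$ from its destination.

Interchange the names $i_k$ and $i'$ wherever they occur in $\{e_k,\dots,e_n\}$. The result belongs to $\vass_k$ and omits $e_k$, so by~\eqref{eq:margin} it has an edge $(h,j_l)$, $l\geq k$, of weight at least $w_{i_k,j_k}+\mu_k$. Either $h=i_l$, or $h$ and $i_l$ are the two interchanged agents and lie $\delta$ apart. The triangle inequality therefore gives
\begin{align}
 w_{i_k,j_k}+\mu_k&\leq\dist(p_h(0),g_{j_l})\nonumber\\
 &\leq\dist(p_h(0),p_h(t))+\delta+\dist(p_{i_l}(t),g_{j_l})\label{eq:chain}\\
 &<a_k(t)+\delta+b_k(t)\nonumber\\
 &\leq w_{i_k,j_k}+\mu_k-s+\delta\,,\nonumber
\end{align}
where the last step is \eqref{eq:b} followed by \eqref{eq:A}. Thus $\delta>s\geq s_{i_k,i'}$.
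\end{proof}

The rule by which the edges $e_k$ are selected plays no part in this proof. Indeed, the left-hand side of~\eqref{eq:chain} is $B_k(e_k)$, and the first two inequalities use only the definition of that number and Assumption~\ref{ass:dist}. Stopping after them gives a statement that requires neither optimality nor position constraints.

\begin{cor}\label{cor:general}
Let Assumption~\ref{ass:dist} hold. List the edges of any admissible assignment in any order as $e_k=(i_k,j_k)$, $k\in\{1,\dots,n\}$, and define $\subagents_k$ and $B_k(e_k)$ from this list as in Section~\ref{sec:assignment}. For arbitrary positions, all $k$, and all $i'\in\subagents_k\setminus\{i_k\}$,
\begin{align*}
 \dist(p_{i_k}(t),p_{i'}(t))\geq B_k(e_k)&-\max_{i\in\subagents_k}\dist(p_i(0),p_i(t))\\
 &-\max_{l\geq k}\dist(p_{i_l}(t),g_{j_l})\,.
\end{align*}
\end{cor}

\begin{rem}
Optimality matters for a separate question, namely whether the constraints can be met. Under Assumptions~\ref{ass:seq} and~\ref{ass:margin} the weights $w_{i_k,j_k}=\bott(\{e_k,\dots,e_n\})$ are non-increasing. As noted in~\cite{Wood2020}, the radii are then positive and satisfy $a_k(t)+b_k(t)\geq w_{i_k,j_k}+\mu-s>w_{i_k,j_k}$. If $\dist$ is induced by a norm, the point that divides the segment from $p_{i_k}(0)$ to $g_{j_k}$ in the ratio $a_k(t):b_k(t)$ thus satisfies both bounds.
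\end{rem}

\section{Case Study}\label{sec:case}
Three agents, $\alpha_1,\alpha_2,\alpha_3$, start at $0$, $4$, and $-4$ on the real line, with $\dist(x,y)=|x-y|$. Two tasks, $\tau_1,\tau_2$, have destinations $10$ and $13$, and all safety distances equal $s=1$. Table~\ref{tab:case} lists the sequential bottleneck assignment, which leaves $\alpha_3$ unassigned.

\begin{table}[ht]
\caption{Assignment in the case study.}\label{tab:case}
\centering
\begin{tabular}{c|c|c|c|c}
 $k$ & $e_k$ & $w_{i_k,j_k}$ & $\mu_k$ & $A_k$\\ \hline
 1 & $(\alpha_1,\tau_1)$ & 10 & 3 & 11\\
 2 & $(\alpha_2,\tau_2)$ & 9 & 8 & 11
\end{tabular}
\end{table}

We take $a(t)=1+t$ and $T=4$, so that $a_k(t)=1+t$ and $b_k(t)=11-t$ for both orders. At $t=4$ the three agents are confined to the intervals $(3,5)$, $(6,9)$, and $(-9,1)$. Interchanging $\alpha_1$ and $\alpha_2$ creates the edge $(\alpha_1,\tau_2)$ of weight $13$, and~\eqref{eq:chain} reads $13<5+\delta+7$. The resulting bound, $\delta>1$, is exactly the gap between the first two intervals. The separation $s$ in Theorem~\ref{thm:main} can therefore not be increased in general.

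The same data show that symmetry is needed. The function $\dist(x,y)=\max\{y-x,\frac13(x-y)\}$ is non-negative, satisfies the triangle inequality, and gives the same weights. The trajectories $p_{\alpha_1}(t)=t$, $p_{\alpha_2}(t)=4+\frac34t$, and $p_{\alpha_3}(t)=-4$ obey Assumptions~\ref{ass:source} and~\ref{ass:target}. Yet $\dist(p_{\alpha_2}(4),p_{\alpha_1}(4))=\dist(7,4)=1$, which violates the condition in Definition~\ref{def:safety}.

\section{Conclusions}\label{sec:conclusions}
The collision avoidance theorem of~\cite{Wood2020} follows directly from the definition of the robustness margin. Interchanging two agents forces some edge to be long, while the position bounds limit the length of every remaining edge in terms of the distance between those two agents. Optimality of the assignment serves to make the constraints feasible and is not needed to show that they are safe.

\end{document}
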